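# Universal variable-length source coding for minimum bitrate linear-quadratic control over envelope classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic control of a known, possibly unstable, plant over a zero-delay variable-length link. The initial state is known, but the law of the zero-mean IID disturbance is not. Performance is bitrate plus a multiple of control cost, and the benchmark is the exact optimum over all causal encoders and controllers that know the law. If the disturbance has a density below an exponential or power-law envelope, we prove that online prefix-free policies approach this benchmark uniformly. If only the rounded disturbance obeys the envelope, the minimax redundancy per step tends to exactly the sum of the logarithms of the unstable eigenvalue moduli.

Our main result is a convergence rate for densities under an exponential envelope, with bitrate measured by ideal (real-valued) codeword lengths. A codec designed from $N$ samples has long-run redundancy at most $N^{-1/2}$, up to logarithmic factors, in every dimension and with no smoothness assumption. An example shows that this exponent is optimal over a horizon of $N$ steps. Without training data we obtain $T^{-1/3}$ after $T$ steps, again up to logarithms. Rounding the ideal lengths costs at most one bit per step. We do not claim that the designs are computationally efficient.

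## I. Introduction

In this work, we ask whether the minimum bitrate for linear-quadratic control can be attained without knowing the distribution of the disturbance.

The question is prompted by Cuvelier, Tanaka, and Heath [1]. They showed that the outputs of a particular dithered quantizer for LQG control fall in an envelope class, and proposed to compress them with a universal lossless code. That approach can at best reach the entropy of one quantizer, which is itself designed from a known Gaussian model. We place the envelope on the disturbance, and learn the quantizer, the code, and the controller together. The competitor is the best causal policy for the true law, with no limit on its memory.

### A. Literature review

For a known disturbance law, the minimum bitrate has been bounded to within an additive gap of a directed information [2]–[5], recently also for nonlinear plants [6]. The exact minimum is not known in general. Our results do not require its value.

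Envelope classes, and codes that use an escape symbol for large values, come from universal lossless coding [7], [8]. For memoryless quantization of IID sources, the rate $N^{-1/2}$ for empirical design is classical [9], [10], as is the two-stage method of transmitting a learned design [9], [11]. In a control loop, quantization errors persist and may grow, and a codebook may depend on all earlier messages.

Cregg, Linder, and Yüksel [12] use reinforcement learning to design near-optimal zero-delay codes for finite-alphabet Markov sources. Zhou, Song, and Yüksel [13] give sample complexity bounds for control with an estimated noise law. They assume Lipschitz transition kernels together with contraction or minorization conditions, and have no communication constraint. Han, Kostina, and Hassibi [14] study unknown system matrices, with regret measured against unquantized LQR. We know of no earlier guarantee relative to the exact bitrate-cost optimum over a nonparametric class of disturbances.

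### B. Our contributions

We assume a known stabilizable plant, a detectable cost, and zero initial state.

1. Theorem III.1 finds the limiting minimax redundancy of prefix-free policies. It is zero under an envelope on the density. Under an envelope on the rounded disturbance it equals
$$R_A=\sum_i\max\{0,\log|\mu_i(A)|\},$$
where $\mu_i(A)$ are the eigenvalues of the plant matrix.
2. Theorem IV.1 gives the rates $N^{-1/2}$ with training data and $T^{-1/3}$ online, up to logarithms, for exponential density envelopes and ideal lengths. The logarithmic factors depend on the dimension, but the exponents do not.
3. Theorem V.1 shows, for one plant in each dimension $m\ge2$, that the exponent $1/2$ cannot be improved.

Several tools are borrowed. The converse in Section III adapts the entropy proof of the data-rate theorem [15], and the achievability proof uses rejection sampling with shared randomness, as in [16]. Lemma IV.2 is an entropy pigeonhole argument of the kind used in [17]. The functions of bounded Fourier mass in Section IV are Barron's [18]; a related Fourier representation for dynamics with Gaussian noise appears in [19]. The main new step is to show that near-optimal encoders can be described by a class of value functions with small statistical complexity, even when the plant is unstable and the density is rough.

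### C. Notation

Logarithms are base two. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_Q^2=x^{\mathrm T}Qx$, and $\lfloor x\rfloor$ is taken elementwise. For a law or density $\mu$, write $(\mu V)(y)=\int V(y+w)\,\mu(dw)$. The letter $C$ denotes constants that depend only on the plant, the cost weights, $\lambda$, and the envelope. Subscripts show further dependence.

## II. System model and problem formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad x_t\in\mathbb R^m .$$
The $w_t$ are IID with law $P$, mean zero, and covariance $W_P$. The cost weights are $Q\succeq0$ and $\Phi\succ0$. We assume that $(A,B)$ is stabilizable and $(A,Q)$ is detectable.

The encoder and controller share a random variable $\delta$, independent of the disturbance. At time $t$ the encoder, which has seen $x_0,\dots,x_t$ and may randomize privately, sends a symbol $a_t$ from a countable alphabet. The input $u_t$ is a function of $(a_0,\dots,a_t,\delta)$. In particular, the encoder knows all past disturbances.

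Symbols have lengths $\ell_t(a)$, determined by $(a_0,\dots,a_{t-1},\delta)$, with $\sum_a2^{-\ell_t(a)}\le1$. We consider two conventions.

- With **integer lengths**, this is the prefix constraint of [1].
- With **ideal lengths**, real values are allowed. The least expected length is then the conditional entropy of $a_t$. Rounding up gives a prefix-free code at a cost of at most one bit per step.

A symbol may be a concatenation of parts, each coded given the earlier parts. This preserves Kraft's inequality.

Fix $\lambda>0$. For a policy $\pi$, let
$$J_T(\pi,P)=\frac1T\sum_{t<T}\mathbb E\big[\ell_t(a_t)+\lambda(\|x_{t+1}\|_Q^2+\|u_t\|_\Phi^2)\big],\qquad J^\star(P)=\inf_\pi\limsup_{T\to\infty}J_T(\pi,P).$$
If $\mathcal L_P(\gamma)$ is the minimum bitrate at control cost $\gamma$, then $J^\star(P)\le\mathcal L_P(\gamma)+\lambda\gamma$ for every $\gamma$. So a policy within $\epsilon$ of $J^\star(P)$ has bitrate at most $\mathcal L_P(\gamma)+\epsilon$ at the cost $\gamma$ that it achieves.

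Suppose both ends are given $N$ independent training samples from $P$. The minimax redundancy over a class $\mathcal P$ is
$$\mathrm{Red}(\mathcal P;N,T)=\inf_\pi\sup_{P\in\mathcal P}\,[J_T(\pi,P)-J^\star(P)],$$
with the same length convention in both terms. The online problem is the case $N=0$.

An *envelope* is a function $f(w)=\beta e^{-\alpha\|w\|}$ with $\alpha>0$, or $f(w)=\beta(1+\|w\|)^{-\alpha}$ with $\alpha>m+2$. In both cases $\beta\ge1$. It defines two classes of zero-mean laws.

- The **fine class** $\mathcal F_f$ contains those with a density $p\le f$. We assume it is nonempty.
- The **coarse class** $\mathcal C_f$ contains those with $P(z+[-\frac12,\frac12)^m)\le f(z)$ for all $z\in\mathbb Z^m$.

Every nondegenerate zero-mean Gaussian law lies in $\mathcal F_f$ for a suitable exponential $f$.

Let $S$ be the stabilizing solution of the Riccati equation, $G=B^{\mathrm T}SB+\Phi$, and $K=-G^{-1}B^{\mathrm T}SA$. Then $S\succeq Q$ and $A+BK$ is stable. Define
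$$c_t=\ell_t(a_t)+\lambda\|u_t-Kx_t\|_G^2 .$$
For square-integrable inputs, completing the square gives
$$TJ_T(\pi,P)=T\lambda\operatorname{Tr}(SW_P)+\mathbb E\sum_{t<T}c_t-\lambda\,\mathbb E\|x_T\|_{S-Q}^2.\tag{1}$$

Both ends may keep a vector $\bar x_t$ with $\bar x_{t+1}=(A+BK)\bar x_t$. Writing $e_t=x_t-\bar x_t$ and $u_t=K\bar x_t+v_t$, we have
$$e_{t+1}=Ae_t+Bv_t+w_t,\qquad u_t-Kx_t=v_t-Ke_t.\tag{2}$$
To *recenter by* a commonly known vector is to add it to $\bar x_t$, and so subtract it from $e_t$. By (2), a known translation of the initial state does not change the attainable costs $c_t$.

Applied to each coordinate, the Elias gamma code [20] describes $\lfloor y\rfloor$ with at most
$$2m\log(2+\|y\|)+3m\quad\text{bits.}\tag{3}$$
The *basic policy* sends $\lfloor e_t\rfloor$ in this way, recenters by it, and applies $v_t=0$. It has $\mathbb Ec_t\le C$ on both classes.

**Proposition II.1.** *Let $P$ lie in either class. Let $j_n(P)$ be the infimum of $\mathbb E\sum_{t=1}^nc_t$ over policies for (2) started from $e_1\sim P$. Then $j(P)=\lim_n j_n(P)/n$ exists, $j_n(P)\le nj(P)\le Cn$, and*
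$$J^\star(P)\ \ge\ \liminf_{T\to\infty}\inf_\pi J_T(\pi,P)\ \ge\ \lambda\operatorname{Tr}(SW_P)+j(P).$$

*Proof.* Condition on all randomization and on the first $n$ states. What remains is a policy started from a known translate of $P$. Hence $j_{n+k}\ge j_n+j_k$. Fekete's lemma and the basic policy give the first claims.

Choose $F$ with $A+FQ$ stable. Writing $x_{t+1}=(A+FQ)x_t-FQx_t+Bu_t+w_t$ shows that
$$\sum_{t\le T}\mathbb E\|x_t\|^2\le CT\,(1+J_T(\pi,P)).\tag{4}$$
If $J_T\le C$, some $n\in[T-\sqrt T,T]$ therefore has $\mathbb E\|x_n\|^2\le C\sqrt T$. By (1),
$$TJ_T\ge nJ_n\ge n\lambda\operatorname{Tr}(SW_P)+j_{n-1}(P)-C\sqrt T.$$
Divide by $T$ and let $T\to\infty$. ∎

Deterministic policies suffice for $j_n$, since the randomization can be fixed. Combining (1) with the proposition gives
$$J_T(\pi,P)-J^\star(P)\le\frac1T\,\mathbb E\sum_{t<T}c_t-j(P).\tag{5}$$
We call the right side of (5) the *excess*.

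## III. Universal coding on envelope classes

An envelope on the quantized source is enough for universal lossless coding. It is not enough for optimal control of an unstable plant.

**Theorem III.1.** *For either type of envelope and either length convention,*
$$\lim_{T\to\infty}\mathrm{Red}(\mathcal F_f;0,T)=0,\qquad\lim_{T\to\infty}\mathrm{Red}(\mathcal C_f;0,T)=R_A .$$

For the upper bounds, the encoder replaces the disturbance by a nearby one whose law is essentially known.

**Lemma III.2.** *Let $\mathcal P$ be either class and $\eta\in(0,1)$. There is a finite set $\mathcal P_\eta\subset\mathcal P$ with the following property. From $\tau$ samples of $P\in\mathcal P$, one can select $P'\in\mathcal P_\eta$ and a random map $w\mapsto w'$. For a fresh $w\sim P$, the law of $w'$ is always at most $C_\eta P'$. With probability $1-o(1)$ over the samples,*
$$j(P')\le j(P)+\eta,\qquad\operatorname{law}(w')\le(1+o(1))P',\qquad\mathbb E\|w-w'\|^2\le25\eta^2.\tag{6}$$
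*Here $o(1)\to0$ as $\tau\to\infty$, uniformly in $P$.*

*Proof.* Second moments are uniformly integrable on $\mathcal P$. So there is a quantizer $\kappa$ with finite range $Z$ and $\mathbb E\|w-\kappa(w)\|^2\le\eta^2$ throughout $\mathcal P$. Write $P_\kappa$ for the law of $\kappa(w)$, and put $\epsilon=\eta^2/(1+\operatorname{diam}(Z)^2)$.

Take a finite $\epsilon$-net, in total variation, of the laws on $Z$. For each net point, consider the $P'\in\mathcal P$ with $P'_\kappa$ within $2\epsilon$ of it. If there are any, put in $\mathcal P_\eta$ one that minimizes $j$ among them to within $\eta$.

Let $\hat\mu$ be the empirical law of the quantized samples. Choose a net point within $\epsilon$ of $\hat\mu$, and take its $P'$, or any member of $\mathcal P_\eta$ if it has none. Map $\kappa(w)$ to $z'$ by the kernel of a maximal coupling of $\hat\mu$ and $P'_\kappa$. Outside the support of $\hat\mu$, draw $z'$ from $P'_\kappa$. Finally draw $w'$ from $P'$ conditioned on $\kappa(w')=z'$.

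The positive masses of the finitely many laws $P'_\kappa$ are bounded below. This gives the bound $C_\eta P'$.

With probability $1-o(1)$, $\hat\mu$ is within $\tau^{-1/4}\le\epsilon$ of $P_\kappa$. Then $P$ was a candidate at the chosen net point, which gives the first part of (6). The law of $z'$ is within $\tau^{-1/4}$ of $P'_\kappa$, which gives the second. Also $\mathbb P[z'\ne\kappa(w)]\le4\epsilon$. The triangle inequality in $L^2$ then bounds $w-w'$ by $\eta+2\eta+\sqrt2\eta\le5\eta$. ∎

*Proof of Theorem III.1.* **The common scheme.** Use the basic policy through time $\tau=\lceil\sqrt T\rceil$. Apply Lemma III.2 to $w_0,\dots,w_{\tau-1}$, and send the index of $P'$. Divide the remaining time into blocks of length $n\ge2$.

In each block, the encoder simulates $e'_{t+1}=Ae'_t+Bv_t+w'_t$ under a fixed deterministic policy whose cost under $P'$ is at most $nj(P')+1$. It sends that policy's symbols, and the controller applies the resulting $v_t$. The discrepancy $d_t=e_t-e'_t$ satisfies
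$$d_{t+1}=Ad_t+w_t-w'_t,\qquad v_t-Ke_t=(v_t-Ke'_t)-Kd_t.\tag{7}$$

Each simulation will start from a fresh sample of $P'$ or of $w'$. Suppose that (6) holds. The law of a simulated block is then at most $(1+o(1))^n$ times its law under $P'$. For large $T$, its expected cost is thus at most $nj(P)+n\eta+2$. Since $A+BK$ is stable, $\mathbb E\|Ae'_t+Bv_t\|^2\le Cn$ at the last step of the block.

If (6) fails, the bound $C_\eta P'$ still makes every per-step cost below bounded independently of $T$. That event, like the initial phase, contributes $o(1)$ to the excess.

**The fine class.** Start each block by sending $\lfloor e\rfloor$ and recentering, so that $e\in[0,1)^m$. For such $e$ we have $f(e-z)\le C_0f(z)$ for all $z$, with a constant $C_0$.

Let $z_1,z_2,\dots$ be fresh shared samples with density $f/\|f\|_1$. The encoder accepts $z_i$ with probability $p'(e-z_i)/(C_0f(z_i))$, where $p'$ is the density of $P'$. It sends the first accepted index in unary, using $C_0\|f\|_1$ bits on average. After recentering by that sample, $e$ has law $P'$ and is independent of the earlier blocks. Set $e'=e$.

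By (7), $\mathbb E\|d_t\|^2\le C_n\eta^2$ up to the start of the next block. By (3), Jensen's inequality, and Cauchy–Schwarz, the excess is at most
$$C\frac{\log n}{n}+C_n\eta+o(1).$$
Let $T\to\infty$, then $\eta\to0$, then $n\to\infty$. This proves $\limsup_T\mathrm{Red}\le0$.

The same scheme with $P'=P$ and $w'=w$ shows that $J^\star(P)\le\lambda\operatorname{Tr}(SW_P)+j(P)$. Proposition II.1 then gives $\liminf_T\mathrm{Red}\ge0$.

**The coarse class, upper bound.** At the last step $t$ of each block, send $Ae'_t+Bv_t$ rounded to $\eta\mathbb Z^m$. This takes $C\log(n/\eta)$ bits on average. At time $t+1$, recenter by this vector and restart the simulation from $w'_t$. The rounding error passes into $d$. So at all times $d_{t+1}=Ad_t+\zeta_t$, where $\mathbb E\|\zeta_t\|^2\le C\eta^2$.

Every $k$ steps, also recenter by $\sqrt\eta\lfloor d/\sqrt\eta\rfloor$, leaving $e'$ unchanged. The first such description is sent by (3) and is a one-time cost. Just before each later one,
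$$d/\sqrt\eta\in A^k[0,1)^m+\xi,\qquad\mathbb E\|\xi\|^2\le C_k\eta\le1,$$
for small $\eta$, where $\xi$ is known to the encoder.

Send $\lfloor\xi\rfloor$ by (3). Then send the index of $\lfloor d/\sqrt\eta\rfloor-\lfloor\xi\rfloor$ among the integer points within distance $2\sqrt m$ of $A^k[0,1)^m$. By comparing volumes, there are at most $C\prod_i\max\{1,\varsigma_i(A^k)\}$ such points, where $\varsigma_i$ are the singular values. Gelfand's formula for the exterior powers of $A$ shows that this is $2^{k(R_A+o_k(1))}$.

At all times $\mathbb E\|d_t\|^2\le C_k\eta$. The excess is therefore at most
$$R_A+o_k(1)+C_k\sqrt\eta+C\frac{\log(n/\eta)}{n}+o(1).$$
Let $T\to\infty$, $n\to\infty$, $\eta\to0$, and $k\to\infty$, in this order.

**The coarse class, lower bound.** If $R_A=0$, use the point mass at zero, for which $J^\star=0$.

Otherwise, let $s_t$ be IID, equal to each of $\pm1$ with probability $\epsilon/2$ and to zero otherwise. For $\|z\|\le1/4$, the law $P_z$ of $w_t=s_tz$ belongs to $\mathcal C_f$. A policy that knows $z$ can apply $v_t=0$ and, every $n$ steps, send the last $n$ values of $s_t$ and recenter to $e=0$. Thus $J^\star(P_z)\le H(s_0)+1/n+C_n\epsilon$, and
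$$\sup_zJ^\star(P_z)\to0\quad\text{as }\epsilon\to0.\tag{8}$$

Fix $\epsilon\in(0,1)$, and draw $z$ uniformly from the ball of radius $1/4$. Consider a policy that does not know $z$. We may assume that $\sup_zJ_T(\pi,P_z)\le R_A+1$, so that $\mathbb E\|x_T\|^2\le CT$ by (4).

Choose a surjective $\Pi$ with $\Pi A=A_u\Pi$, where $A_u$ has exactly the eigenvalues of $A$ of modulus greater than one. Then
$$\Pi x_T=A_u^{T-1}F_T\Pi z+(\text{a function of the messages and }\delta),\qquad F_T=\sum_{t<T}s_tA_u^{-t}.$$

For $|\mu|>1$, the sum $\sum_{t\ge0}s_t\mu^{-t}$ has no atoms. Indeed, its heaviest atoms would form a finite set. Conditioning on $s_0$ shows that this set is closed under $y\mapsto\mu(y-s)$ for $s=0,\pm1$. The case $s=0$ forces the set to be $\{0\}$, and $s=1$ then gives a contradiction.

So $\det F_T$ has a nonzero limit almost surely, and the event $\mathcal E_T=\{|\det F_T|\ge1/T\}$ has probability tending to one.

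Condition on a sequence $s\in\mathcal E_T$. The vector $A_u^{T-1}F_T\Pi z$ is independent of $\delta$ and has differential entropy at least $(T-1)R_A-\log T-C$. Given the messages and $\delta$, its differential entropy is at most $C+\frac m2\log(1+\mathbb E[\|x_T\|^2\mid s])$. The difference is a lower bound on the entropy of the messages given $\delta$, and hence on their expected total length. Averaging over $s$ and applying Jensen's inequality gives
$$\mathbb E\sum_{t<T}\ell_t(a_t)\ge\mathbb P[\mathcal E_T]\,(T-1)R_A-C\log T.$$
Together with (8), this gives $\liminf_T\mathrm{Red}\ge R_A$. ∎

The known initial state matters in (8). It lets the informed policy operate below the usual data-rate limit.

## IV. An adaptive algorithm

We now prove the main result. Throughout this section, $f$ is exponential and lengths are ideal.

**Theorem IV.1.** *For an exponential envelope and ideal lengths, there are constants $c$ and $N_0$, depending only on $A,B,Q,\Phi,\lambda,f$, such that the following hold.*

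*(i) From $N\ge N_0$ training samples one can design a deterministic, time-invariant policy $\pi$ such that, for all $T\ge1$,*
$$\sup_{P\in\mathcal F_f}[J_T(\pi,P)-J^\star(P)]\le(\log N)^c\Big(\frac1{\sqrt N}+\frac1T\Big).$$

*(ii) There is a single deterministic policy $\pi$, using no training data, such that for all $T\ge2$,*
$$\sup_{P\in\mathcal F_f}[J_T(\pi,P)-J^\star(P)]\le c\,(\log T)^c\,T^{-1/3}.$$

The algorithm does not estimate the density. It searches for a codec together with functions that certify its performance, and checks the certificate on the samples. We show that a near-optimal certificate exists in a class small enough for this check to be reliable.

### A. Designs and their operation

One constant is needed to specify the class.

**Lemma IV.2.** *There is an integer $k_0$, depending only on $A$ and $f$, with the following property. Let $1=\sigma_0>\sigma_1>\cdots$ be powers of two. For $P\in\mathcal F_f$, let $p_k$ be its density averaged over the cubes of the grid $\sigma_k\mathbb Z^m$. Then for some $k<k_0$,*
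$$\|p_{k+1}-p_k\|_1\le\frac1{2\|A\|+2}.\tag{9}$$

*Proof.* The differential entropy of $p_0$ is $H(\lfloor w\rfloor)\le C$. That of each $p_k$ is at least $-\log\beta$. The decrease from $p_k$ to $p_{k+1}$ equals $D_{\mathrm{KL}}(p_{k+1}\|p_k)$, which is at least $\frac12\|p_{k+1}-p_k\|_1^2$ by Pinsker's inequality. So (9) fails for only boundedly many $k$. ∎

From now on $N$ is large, uniformly over $\mathcal F_f$. Put
$$L=\log N,\quad r=L^3,\quad\Gamma=20m\log L,\quad M=\lceil L^{20m+2}\rceil,\quad b=r^{m+2},\quad\Omega=N^{2k_0+2}.$$
Note that $\mathbb P[\|w\|>L^2]$ decays faster than every power of $N$.

Let $\mathcal W$ consist of the functions $h(y)=\operatorname{Re}\int e^{\mathrm i\omega^{\mathrm T}y}\,\theta(d\omega)$, where $\theta$ is a complex measure on $\{\|\omega\|\le\Omega\}$ with total variation at most $b$. Such an $h$ is bounded by $b$ and is $b\Omega$-Lipschitz.

A **design** has a number $g\in[0,L]$, a list of at most $L^{3m+8}$ *offsets* in $\mathbb R^m$, and a finite set of *modes*. One mode is the *root* $o$. Each mode $\nu$ has:

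- a function $h_\nu\in\mathcal W$;
- an *escape symbol* of length $\ell_0\in[0,L]$;
- at most $M$ *ordinary symbols* $i\ge1$, each with a length $\ell_i$, an input $v_i$ with $\|v_i\|\le r$, and a successor mode $\nu_i$.

The lengths at each mode satisfy $\sum_{i\ge0}2^{-\ell_i}\le1$. With an empty minimum equal to $+\infty$, define
$$\begin{aligned}U_{\nu,i}(e)&=\ell_i+\lambda\|v_i-Ke\|_G^2-g+h_{\nu_i}(Ae+Bv_i),\\V_\nu(e)&=\min\Big\{\ell_0,\ \max\big\{\|e\|^2-r^2,\ \min_{i\ge1}U_{\nu,i}(e)\big\}\Big\}.\end{aligned}\tag{10}$$
Then $-r^2\le V_\nu\le L$, and $V_\nu(e)=\ell_0$ when $\|e\|\ge2r$. Moreover $V_\nu$ is $\Omega^2$-Lipschitz. As part of the definition of a design, we require that
$$\text{for every }e\in[0,1)^m,\text{ some offset }z\text{ has }V_o(e-z)\le-\Gamma.\tag{11}$$

A design is run as follows, starting at the root. Let $\nu$ be the current mode.

1. If $V_\nu(e)=\ell_0$, send the escape symbol, then $\lfloor e\rfloor$ by (3), then the index of an offset $z$ with $V_o(e-\lfloor e\rfloor-z)\le-\Gamma$. Both ends recenter by $\lfloor e\rfloor+z$ and move to the root.
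2. Now $V_\nu(e)<\ell_0$ for the current mode and state. In the same time step, send an ordinary symbol $i$ that minimizes $U_{\nu,i}(e)$. Apply $v_i$ and move to $\nu_i$.

Call a design **$\eta$-valid for a law $\mu$** if $\mu V_\nu\le h_\nu+\eta$ everywhere, for every mode. Every design is $(L+b)$-valid for every law.

**Lemma IV.3.** *Run a design that is $\eta$-valid for $P\in\mathcal F_f$. Start from $e=0$, or from $e=y+w$ with $\|y\|\le Cr$ and $w\sim P$. Then over $T$ steps,*
$$\mathbb E\sum_tc_t\le T(g+\eta+1/N)+L+r^2.$$

*Proof.* Let $y_t=Ae+Bv_i$ in step 2 at time $t$. Then $\|y_t\|\le Cr$, because $\|e\|<2r$ in that step.

Let $\rho_t$ be the number of bits that follow the escape symbol in step 1, or zero if there is no escape. If $\|e\|\le L^4$, then (3) gives $\rho_t\le(11m+8)\log L+C\le\Gamma$. In general,
$$(\rho_t-\Gamma)^+\le2m\log(1+\|w_{t-1}\|)\,\mathbf 1\{\|w_{t-1}\|>L^2\},$$
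which has expectation at most $1/N$.

Let $(\nu_t,e_t)$ be the mode and state before step 1. Whether or not there is an escape, (10) and (11) give
$$c_t-g+h_{\nu_{t+1}}(y_t)\le V_{\nu_t}(e_t)+(\rho_t-\Gamma)^+.$$
Validity gives $\mathbb EV_{\nu_{t+1}}(e_{t+1})\le\mathbb Eh_{\nu_{t+1}}(y_t)+\eta$. Sum over $t$. ∎

### B. Existence of a near-optimal design

We first reduce an arbitrary policy to one with few symbols per mode.

A *tree code* has the number $g$, modes, and symbols of a design, but no offsets and no functions $h_\nu$. Its modes form a finite rooted tree under the successor relation. For a law $\mu$, define $V_\nu^\mu$ from the leaves upward by (10), with $\mu V^\mu_{\nu_i}$ in place of $h_{\nu_i}$. Put $D=\lceil\sqrt N\rceil$.

**Lemma IV.4.** *For each $P\in\mathcal F_f$ there is a tree code of depth at most $D$ with*
$$g\le j(P)+(\Gamma+5)/D,\qquad(PV^P_o)(0)\le-\Gamma-3.$$

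*Proof.* An *episode* is a deterministic policy for (2), started from $e_1=w_0\sim P$, in which some symbols are declared terminal. A terminal symbol costs its length and ends the episode. Any other symbol costs $c_t-g$. A *node* is a history of nonterminal symbols. At depth $D$, the only symbol is terminal and has length zero. Alphabets and inputs are unrestricted for now.

Let $\phi(g)$ be the infimum of the expected cost of an episode. It is $D$-Lipschitz, $\phi(0)=0$, and $\phi(g)\le D(j(P)-g)$ by Proposition II.1. So some $g\in[0,\,j(P)+(\Gamma+5)/D]$ has $\phi(g)=-\Gamma-5$. Fix this $g\le C$, and put $\Gamma'=\Gamma+5+g$.

We use the following property of every episode.

> (∗) If a nonterminal symbol is sent at time $t$, the expected cost from time $t$ on, given $w_0,\dots,w_{t-1}$, is at least $c_t-\Gamma'$.

Indeed, fix these disturbances and remove the translation $Ae_t+Bv_t$ by (2). The continuation from time $t+1$ is then an episode, and so costs at least $\phi(g)$.

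Take an episode of expected cost at most $-\Gamma-4$. We modify it twice.

*Bounding the states.* At each node of depth less than $D$, add a terminal symbol of length $L$, and lengthen the others by $-\log(1-1/N)\le2/N$. Send the new symbol in place of a nonterminal one whenever
$$\lambda\|v_t-Ke_t\|_G^2>2L\quad\text{or}\quad\|w_{t-1}\|>L^2 .$$
Since $\Gamma'\le L$, property (∗) shows that a replacement of the first kind does not raise the cost. The total increase is at most
$$2D/N+D(L+\Gamma')\,\mathbb P[\|w\|>L^2]=o(1).$$
We have $e_{t+1}=(A+BK)e_t+B(v_t-Ke_t)+w_t$. Hence, whenever a nonterminal symbol is now sent, both $\|e_t\|$ and $\|v_t\|$ are at most $CL^2\le r/2$. Discard nonterminal symbols of probability zero.

*Bounding the alphabets.* At a node, let $q_i$ be the conditional probability of the nonterminal symbol $i$. For a set $I$ of these symbols, write $q_I=\sum_{i\in I}q_i$ and $\ell_I=-\log\sum_{i\in I}2^{-\ell_i}$. Replacing $I$ by one terminal symbol of length $\ell_I$ preserves Kraft's inequality. The log-sum inequality gives
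$$\sum_{i\in I}q_i\ell_i\ge q_I\ell_I+q_I\log\frac{q_I}{\max_{i\in I}q_i}.$$
By (∗), the replacement raises the conditional cost at the node by at most
$$q_I\Big(\Gamma'-\log\frac{q_I}{\max_{i\in I}q_i}\Big).\tag{12}$$

For $0\le k<\lceil L\rceil$, let $I_k=\{i:2^{-k-1}<q_i\le2^{-k}\}$. Replace each $I_k$ that has at least $2^{\Gamma'+1}$ members. For these sets, (12) is nonpositive. Also replace the set of symbols that lie in no $I_k$. Its members have $q_i\le1/N$, so (12) is at most $q_I\log(2^{\Gamma'}/(Nq_I))\le2^{\Gamma'}/N$.

Make these replacements at all nodes simultaneously. Each surviving node is reached on the same event as before, and the two episodes agree until the first replaced symbol. The total increase is therefore at most $D2^{\Gamma'}/N=o(1)$. Each node keeps at most $\lceil L\rceil2^{\Gamma'+1}\le M$ nonterminal symbols.

Merge the terminal symbols at each node by adding their Kraft weights. This does not raise the cost, and gives one escape symbol of length at most $L$. We now have a tree code whose episode costs at most $-\Gamma-3$.

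Finally, backward induction shows that $V^P_{\nu_t}(e_t)$ is at most the episode's conditional expected cost from time $t$ on. At a terminal symbol, that cost is $\ell_0$. At a nonterminal symbol $i$, it is at least $U_{\nu_t,i}(e_t)$ by induction. It is also at least $-\Gamma'\ge\|e_t\|^2-r^2$ by (∗). Taking expectations at $t=1$ finishes the proof. ∎

The direct Lipschitz bound on $V^P_\nu$ grows like $\|A\|^D$, which is too large for a sampling argument. At the scale supplied by Lemma IV.2, the Lipschitz constants instead obey a contraction.

**Lemma IV.5.** *For each $P\in\mathcal F_f$ there is a design that is $(3/N)$-valid for $P$ and has $g\le j(P)+(\Gamma+5)/D$.*

*Proof.* Take the tree code of Lemma IV.4. Apply Lemma IV.2 with $\sigma_k=2^{-k\lceil2L\rceil}$, and let $\tilde p=p_{k+1}$ for a $k<k_0$ satisfying (9). Write $\tilde V_\nu=V_\nu^{\tilde p}$.

*Regularity.* The density $p_k$ is a mixture of uniform densities on cubes of side $\sigma_k$. Hence $\|p_k(\cdot-z)-p_k\|_1\le2\sqrt m\|z\|/\sigma_k$. If $|V|\le r^2$, writing $\tilde p=p_k+(\tilde p-p_k)$ gives
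$$\operatorname{Lip}(\tilde pV)\le\frac{2\sqrt m\,r^2}{\sigma_k}+\frac{\operatorname{Lip}(V)}{2\|A\|+2}.$$
The quadratic terms in (10) are $Cr$-Lipschitz on the ball of radius $2r$, outside which $\tilde V_\nu$ is constant. Therefore
$$\operatorname{Lip}(\tilde V_\nu)\le Cr^2/\sigma_k+\tfrac12\max_i\operatorname{Lip}(\tilde V_{\nu_i}).$$
The functions at the leaves are constant. So every $\tilde V_\nu$ is $\Lambda$-Lipschitz, where $\Lambda=2Cr^2/\sigma_k\le N^{2k_0}$.

The laws $P$ and $\tilde p$ give the same mass to each grid cube of side $\sigma_{k+1}\le\sigma_k/N^2$. Thus
$$|P\tilde V_\nu-\tilde p\tilde V_\nu|\le\Lambda\sqrt m\,\sigma_{k+1}\le1/N.\tag{13}$$
Minima, maxima, and averages are nonexpansive in the supremum norm. Induction from the leaves therefore gives $|\tilde V_\nu-V^P_\nu|\le D/N$.

*Fourier representation.* We have $\|\tilde p\|_2\le\sqrt\beta$ and $\|\ell_0-\tilde V_\nu\|_2\le Cr^{2+m/2}$. By Plancherel's theorem and Cauchy–Schwarz,
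$$\tilde p\tilde V_\nu=\ell_0-\tilde p(\ell_0-\tilde V_\nu)$$
is the Fourier transform of a measure of total variation at most $L+Cr^{2+m/2}\le b$.

Fix a random vector $\xi$ with $\mathbb E\|\xi\|<\infty$ whose characteristic function vanishes outside the unit ball. A rescaled product of densities proportional to $(\sin x/x)^4$ will do. Set
$$h_\nu(y)=\mathbb E\,(\tilde p\tilde V_\nu)(y+\xi/\Omega).$$
Then $h_\nu\in\mathcal W$ and $|h_\nu-\tilde p\tilde V_\nu|\le C\Lambda/\Omega\le1/N$.

Define $V_\nu$ by (10) with these functions. It is within $1/N$ of $\tilde V_\nu$. Together with (13), this gives $PV_\nu\le h_\nu+3/N$. It also gives $(PV_o)(0)\le-\Gamma-2$.

*Offsets.* Let $E=\{e:V_o(e)\le-\Gamma-1\}$. By (10), $E$ lies in the ball of radius $r$. Since
$$-\Gamma-2\ge(PV_o)(0)\ge-r^2P(E)-\Gamma-1,$$
we have $P(E)\ge r^{-2}$. So $E$ has volume at least $1/(\beta r^2)$.

Draw $\lfloor L^{3m+8}\rfloor$ offsets independently and uniformly from $[-2r,2r]^m$. For a fixed $e\in[0,1]^m$, each offset $z$ has $e-z\in E$ with probability at least $L^{-3m-6}/C$. All of them fail with probability at most $\exp(-L^2/C)$.

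An $\Omega^{-2}$-net of the unit cube needs only $N^C$ points. By the union bound, some list of offsets succeeds at every net point. Since $V_o$ is $\Omega^2$-Lipschitz, this list satisfies (11). ∎

### C. Selecting a design from data

Let $\hat P$ be the empirical law of the $N$ samples after rounding to the grid $\Omega^{-3}\mathbb Z^m$. The next bound is uniform over all designs, however many modes they have.

**Lemma IV.6.** *There is a constant $c_1$ such that, for every $P\in\mathcal F_f$, with probability at least $1-1/N$,*
$$|(\hat PV_\nu)(y)-(PV_\nu)(y)|\le\epsilon_N:=L^{c_1}/\sqrt N$$
*for every mode of every design and every $y\in\mathbb R^m$.*

*Proof.* Rounding changes the empirical averages by at most $1/N$, so consider the unrounded samples $w_1,\dots,w_N$. For a class $\mathcal G$ of functions, let
$$\operatorname{Rad}(\mathcal G)=\mathbb E_\varepsilon\sup_{F\in\mathcal G}\frac1N\sum_{l=1}^N\varepsilon_lF(w_l),$$
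where the $\varepsilon_l$ are independent uniform signs. We use three standard facts [21, Ch. 26].

- If $|F|\le a$ on $\mathcal G$, then with probability at least $1-1/N$ the largest deviation of an empirical mean is at most $2\,\mathbb E\operatorname{Rad}(\mathcal G)+Ca\sqrt{L/N}$.
- A finite class bounded by $a$ has $\operatorname{Rad}(\mathcal G)\le a\sqrt{2\ln|\mathcal G|/N}$.
- $\operatorname{Rad}$ does not increase on taking convex hulls, or on composing with a fixed 1-Lipschitz function.

The minimum and maximum of $F$ and $F'$ equal $\frac12(F+F'\mp|F-F'|)$. By the last fact, $\operatorname{Rad}$ is therefore subadditive under pointwise minima and maxima of classes.

Let $\mathcal G$ consist of all functions $w\mapsto V_\nu(y+w)$. They are uniformly Lipschitz and bounded by $r^2$. The event that some $\|w_l\|>r$ contributes at most $r^2/N$ to $\mathbb E\operatorname{Rad}(\mathcal G)$.

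Off this event we may assume $\|y\|\le3r$, since $V_\nu(y+w_l)=\ell_0$ whenever $\|y\|\ge3r$. Symbols with $\ell_i>2L+b$ do not affect $V_\nu$ and can be dropped. Missing symbols can be represented by the constant function $L$.

Each function in $\mathcal G$ is then formed by minima and maxima of $M+2$ components. Each component is a polynomial in $w$ of degree at most two, with coefficients bounded by $L^C$, plus a function $h(Aw+z)$ with $h\in\mathcal W$.

The polynomials have complexity at most $L^C/\sqrt N$. The function $h(Aw+z)/b$ lies in the closed convex hull of the functions $\cos(\omega^{\mathrm T}w+\varphi)$ with $\|\omega\|\le\|A\|\Omega$. On the ball of radius $r$, these cosines have a uniform $1/N$-net of size $N^C$. So the second summand has complexity at most $Cb\sqrt{L/N}$.

Adding over the components gives $\operatorname{Rad}(\mathcal G)\le L^C/\sqrt N$. The first fact completes the proof. ∎

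*Proof of Theorem IV.1.* (i) Among the designs that are $(\epsilon_N+3/N)$-valid for $\hat P$, select one whose $g$ is within $1/N$ of the infimum. If there is none, use a fixed default design. There are only countably many possible $\hat P$, so both ends can agree on a measurable selection rule.

On the event in Lemma IV.6, the design of Lemma IV.5 is a candidate. The selected design therefore has
$$g\le j(P)+(\Gamma+5)/D+1/N,$$
and it is $(2\epsilon_N+3/N)$-valid for $P$. On the remaining event, of probability at most $1/N$, it has $g\le L$ and is $(L+b)$-valid. Lemma IV.3 gives
$$\mathbb E\sum_{t<T}c_t\le Tj(P)+L^C\big(T/\sqrt N+1\big).\tag{14}$$
Now apply (5).

(ii) Divide time into epochs $[2^k,2^{k+1})$, and let $N_k=\lceil2^{2k/3}\rceil$. Use the basic policy until the first epoch with $N_0\le N_k<2^k$.

At the start of that epoch and each later one, the encoder prepends the rounded samples $w_0,\dots,w_{N_k-1}$ to its message. By (3), this takes $CN_k\log N_k$ bits on average. Both ends select the design of part (i) and run it for the epoch, keeping their current $\bar x$.

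The initial state of each epoch has the form required by Lemma IV.3, and its last disturbance and all later ones are independent of the design. Hence (14) holds on every initial segment of the epoch. The total excess cost through time $T$ is at most
$$C+\sum_{1\le k\le\log T}Ck^C\big(N_k+2^k/\sqrt{N_k}\big)\le C(\log T)^C\,T^{2/3}.$$
Apply (5) again. ∎

For Gaussian disturbances, the quantizer of [1] with ideal lengths is one of the policies competing in $J^\star$. After rounding lengths up, the policy of Theorem IV.1(ii) is thus asymptotically at most one bit worse than that scheme in the criterion $J_T$. It needs only the envelope, and uses no dither. It is a different code, so this does not prove Conjecture III.2 of [1] as stated.

## V. A lower bound on the redundancy

As in memoryless quantizer design [10], the obstruction is a tie between two quantizers. We use one that occurs for the uniform source, whose entropy-constrained quantizers were studied in [22].

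**Theorem V.1.** *For each $m\ge2$ there are a plant, cost weights, a multiplier $\lambda$, and an exponential envelope such that, under either length convention,*
$$\mathrm{Red}(\mathcal F_f;N,T)\ge\frac1{12\sqrt{N+T}}-\frac CT\qquad(N\ge0,\ T\ge1).$$
*In particular, at $T=N$ the bound of Theorem IV.1(i) is tight for this plant up to logarithmic factors.*

*Proof.* Let $\mathbf e_i$ be the coordinate vectors. Take $A=\mathbf e_1\mathbf e_2^{\mathrm T}$, $B=\mathbf e_1$, $Q=I$, $\Phi=1$, and $\lambda=32$. Then $S=I+\frac12\mathbf e_2\mathbf e_2^{\mathrm T}$, $G=2$, and $K=-\frac12\mathbf e_2^{\mathrm T}$. For $t\ge1$,
$$c_t=\ell_t(a_t)+16(s+2u_t)^2,\qquad s=\mathbf e_2^{\mathrm T}w_{t-1}.$$

For $|\theta|\le1/2$, let $P_\theta$ have independent coordinates on $[-\frac12,\frac12]$. All are uniform except the second, whose density is $1-\theta$ for $|s|\le1/4$ and $1+\theta$ elsewhere. These laws lie in $\mathcal F_f$ for $f(w)=2e^{\sqrt m-\|w\|}$.

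Every one-step code has expected cost at least $4/3$ under $P_0$. To see this, fix the randomization and the other coordinates of $w_{t-1}$. A cell of measure $q_i$ contributes squared error at least $q_i^3/12$, and the expected length is at least the entropy. So the cost is at least $\sum_iq_i\psi(q_i)$, where $\psi(q)=-\log q+\frac43q^2$.

The function $\psi$ decreases on $(0,\frac12]$, and $\psi(\frac12)=\frac43$. This settles the case in which all $q_i\le\frac12$. If one cell has measure $q>\frac12$, the cost is at least
$$q\psi(q)+(1-q)\psi(1-q)=\tfrac43+H_2(q)-4q(1-q)\ge\tfrac43,$$
by the standard bound $H_2(q)\ge4q(1-q)$ on binary entropy.

Now take $\theta>0$. Under $P_{-\theta}$, sending nothing and applying $u=0$ costs $\frac43-\theta$. Under $P_\theta$, sending the sign of $s$ and reproducing it as $\pm\frac14$ costs $\frac43$.

For a one-step code, let $\Delta_\pm\ge0$ be its cost above the one-step optimum under $P_{\pm\theta}$. Since $P_0=\frac12(P_\theta+P_{-\theta})$, every code has $\Delta_++\Delta_-\ge\theta$.

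The code used at time $t$ is determined by the randomization and by at most $N+T$ earlier samples. The divergence between $P_\theta$ and $P_{-\theta}$ is at most $4\theta^2$ nats. With $\theta=1/(3\sqrt{N+T})$, Pinsker's inequality bounds the total variation distance between the two laws of these samples by $1/2$. Hence
$$\mathbb E_{\theta}\Delta_++\mathbb E_{-\theta}\Delta_-\ge\theta/2\qquad(1\le t<T).$$

By (1), $J^\star(P_{\pm\theta})$ is at most the trace term plus the one-step optimum. The terminal term in (1) is bounded, since $S-Q=\frac12\mathbf e_2\mathbf e_2^{\mathrm T}$. Summing over $t$ and averaging over the two laws gives redundancy at least $\theta/4-C/T$. ∎

## VI. Conclusions

An envelope on the disturbance density is enough to attain the optimal weighted sum of bitrate and control cost without knowing the law. With an envelope at one resolution only, and a known initial state, the worst-case price of not knowing the law is exactly $R_A$ bits per step.

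Three questions remain open. For ideal lengths, the best online exponent that holds for all plants lies between $1/3$ and $1/2$; our loss comes from transmitting the samples. For integer lengths, we prove convergence to the exact optimum, but our rates apply only up to the one bit lost in rounding. Finally, the selection in Section IV searches over all designs, and the running codec uses real arithmetic. An efficient fixed-precision version, in the spirit of [1], would be of practical interest.
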